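# A Simpler Proof of Robust Upper Bounds for Options

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue, Du, and Xu (2023) bound the price of a European call using only the no-arbitrage principle and a cap on the quadratic variation of the stock's log returns. Their proof analyzes exponential weights and rests on Hoeffding's lemma. In this paper, we prove their bound in the same model (discrete time, positive prices, no frictions, zero interest) by a short induction on a product of two numbers. The only analytic fact used is the concavity of the logarithm, and the hedge needs no short sales. The induction also gives a closed-form bound that is strictly tighter at every strike when the cap is positive and finite. Separately, we give a short proof of their regret theorem, with a smaller constant.

## Introduction

A European call with strike $K$ pays $\max(S_N-K,0)$, where $S_N$ is the stock price at expiration. Black and Scholes (1973) determine its price when the stock follows a geometric Brownian motion. Robust pricing drops the probabilistic model and asks how much capital covers the payoff on every path in a given set. Suppose that the stock starts at $S_0$, that interest is zero, and that the squared log returns sum to at most $q^2$ on each path. The main theorem of Xue, Du, and Xu (2023, Theorem 2) says that for every $\eta>0$ the call costs at most

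$$(S_0^\eta+K^\eta)^{1/\eta}\,e^{\eta q^2/8}-K. \tag{1}$$

**Pricing and Learning.** The call together with $K$ in cash pays $\max(S_N,K)$. A hedger therefore has to keep up with the better of two investments, much as a learner has to keep up with the better of two experts. The known proof of (1) uses exponential weights for this purpose. It controls the growth of an exponential potential by the two-point case of Hoeffding's lemma, which it derives from a second-derivative estimate and Taylor's theorem.

**Contributions.** Our main contribution is a proof of (1) that needs neither that potential nor that lemma. We track the logarithmic amounts $a$ and $b$ by which the hedger leads the stock and the cash, and we keep the fraction $b/(a+b)$ of her wealth in the stock. In one period the two leads are multiplied by at least $1-t$ and $1+t$, for the same number $t$. As a result, $4ab$ falls by at most the squared log return, so it suffices to start with $4ab>q^2$. Completing a square shows that the capital in (1) does so.

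The same criterion gives a tighter bound in closed form, and it covers average strike Asian options. Finally, Xue, Du, and Xu (2023, Theorem 1) also bound the regret of their particular strategy. Our pricing argument bypasses that result, so for completeness we reprove it separately.

**Related Literature.** Pricing options through regret is due to DeMarzo, Kremer, and Mansour (2006, 2016). From their work and that of Xue, Du, and Xu (2023) we take the reduction to $\max(S_N,K)$ and the passage to log returns by concavity. The shortest earlier route to (1) that we know is the textbook analysis of exponential weights (Cesa-Bianchi and Lugosi 2006) by the lemma of Hoeffding (1963). The published proof follows this route.

The closest precursor of our induction is the minimax strategy of Abernethy et al. (2008) for online linear games; see also McMahan and Orabona (2014). Its potential is $\sqrt{\|z\|^2+v}$, where $z$ is the cumulative gradient and $v$ is the sum of the remaining squared gradient bounds. For positive $a$ and $b$, our invariant $4ab>v$ is equivalent to $a+b>\sqrt{(a-b)^2+v}$, so the underlying potential is theirs. What we add is the factored one-step argument, which needs no bound on individual returns, and the deduction of (1) from it. Weights proportional to the gradient of a potential are standard (Hart and Mas-Colell 2001), and Koolen (2013) studies which pairs of regrets against two experts are attainable.

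## The Cushion Trading Strategy

Trading takes place without frictions over $N$ periods ending at time $T$. There is a bond of constant price $1$ and a stock with prices $S_n>0$ and log returns $\pi_{n,s}=\ln(S_n/S_{n-1})$. The set of possible return paths $R$ is denoted by $\Phi_T$.

Fix two self-financing reference strategies, I and II, with positive values $V_{n,I}$ and $V_{n,II}$ and log returns $\pi_{n,I}$ and $\pi_{n,II}$. Put

$$\delta_n=\pi_{n,I}-\pi_{n,II},\qquad q^2(R)=\sum_{n=1}^N\delta_n^2 .$$

At the start of period $n$, an investor places a fraction $w_n$ of her wealth in I and the rest in II. Her wealth evolves by

$$G_n=G_{n-1}\big(w_ne^{\pi_{n,I}}+(1-w_n)e^{\pi_{n,II}}\big). \tag{2}$$

Borrowing a word from portfolio insurance, we call

$$a_n=\ln\frac{G_n}{V_{n,I}},\qquad b_n=\ln\frac{G_n}{V_{n,II}}$$

her *cushions*. As long as both are positive, the *cushion trading strategy* chooses

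$$w_n=\frac{b_{n-1}}{a_{n-1}+b_{n-1}}\in(0,1).$$

Thus she leans toward whichever reference strategy is closer to catching her.

**Theorem 1.** *Let $a_0,b_0>0$. On every path with $q^2(R)<4a_0b_0$, the cushion trading strategy keeps both cushions positive. In particular, $G_N>\max(V_{N,I},V_{N,II})$.*

*Proof.* We show by induction that

$$a_n>0,\qquad b_n>0,\qquad 4a_nb_n>\sum_{j>n}\delta_j^2 .$$

For $n=0$ this is the hypothesis. Assume it for $n-1$, and write $a=a_{n-1}$, $b=b_{n-1}$ and $t=\delta_n/(a+b)$. Since $\delta_n^2<4ab\le(a+b)^2$, we have $|t|<1$.

By (2) and the concavity of the logarithm, $\ln(G_n/G_{n-1})\ge w_n\pi_{n,I}+(1-w_n)\pi_{n,II}$. Hence

$$a_n\ge a-(1-w_n)\delta_n=a(1-t)>0,\qquad b_n\ge b+w_n\delta_n=b(1+t)>0.$$

Multiplying these and using $4ab\le(a+b)^2$ again,

$$4a_nb_n\ge4ab(1-t^2)\ge4ab-\delta_n^2>\sum_{j>n}\delta_j^2. \qquad\square$$

## The Robust Pricing of European Options

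Let $C^E$ be the price of a European call with strike $K>0$ and expiration date $T$. Define $q\ge0$ by

$$q^2=\sup_{R\in\Phi_T}\sum_{n=1}^N\pi_{n,s}^2 .$$

We assume that $q<\infty$, since otherwise the bounds below are vacuous. The no-arbitrage principle is used in its usual form: if a self-financing portfolio covers a payoff on every path in $\Phi_T$, then that payoff costs at most the portfolio's initial capital.

Take the following reference strategies:

- **Strategy I:** Hold one share, so that $V_{n,I}=S_n$.
- **Strategy II:** Hold $K$ bonds, so that $V_{n,II}=K$.

Then $\delta_n=\pi_{n,s}$, and the call plus $K$ bonds pays $\max(V_{N,I},V_{N,II})$. By Theorem 1, we have $C^E\le G_0-K$ for any initial capital $G_0$ such that

$$a_0=\ln\frac{G_0}{S_0}>0,\qquad b_0=\ln\frac{G_0}{K}>0,\qquad 4a_0b_0>q^2. \tag{3}$$

### Robust Upper Bounds for European Call Options

**Theorem 2** (Xue, Du, and Xu 2023, Theorem 2)**.** *For every $\eta>0$, and hence also after minimizing over $\eta$,*

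$$C^E\le S_0\exp\Big(\frac{\ln[1+(K/S_0)^\eta]}{\eta}+\frac{\eta q^2}{8}\Big)-K .$$

*Proof.* We check (3) for $G_0=(S_0^\eta+K^\eta)^{1/\eta}e^{\eta q^2/8}$. Put

$$p=\frac{S_0^\eta}{S_0^\eta+K^\eta},\qquad g=\sqrt{p(1-p)},\qquad c=\frac{\eta^2q^2}{8}.$$

Then $\eta a_0=c+\ln\frac1p$ and $\eta b_0=c+\ln\frac1{1-p}$, and both are positive. Applying $\ln\frac1x>1-x$ to the numbers $g,\,p,\,1-p\in(0,1)$ gives

$$\begin{aligned}\eta^2a_0b_0&=c^2+2c\ln\frac1g+\ln\frac1p\,\ln\frac1{1-p}\\&>c^2+2c(1-g)+g^2\;=\;2c+(c-g)^2\;\ge\;\frac{\eta^2q^2}{4}. \qquad\square\end{aligned}$$

This completes the proof of the main theorem. Nothing in the rest of the paper is needed for it.

### Comparison with (Xue, Du, and Xu 2023)

The earlier proof also uses concavity to pass to log returns. After that, it needs an exponential potential, Hoeffding's lemma, and a choice of two fictitious initial losses, which it makes through the Karush-Kuhn-Tucker conditions. The last step can be shortened by guessing the optimizer, but Hoeffding's lemma remains at the center of that argument. Above, apart from the concavity of the logarithm, the only inequalities are $(a-b)^2\ge0$ and $(c-g)^2\ge0$. The trading rule has no learning rate, and $\eta$ enters only through the initial capital.

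We can also solve (3) exactly, which removes $\eta$ altogether.

**Corollary 3.** *With $k=\ln(K/S_0)$,*

$$C^E\le\sqrt{S_0K}\,\exp\Big(\tfrac12\sqrt{q^2+k^2}\Big)-K .$$

*If $0<q<\infty$, then for every $K>0$ this is strictly smaller than the minimum over $\eta$ of the bound in Theorem 2.*

*Proof.* Write $G_0=\sqrt{S_0K}\,e^{d/2}$. Then $2a_0=d+k$ and $2b_0=d-k$, so (3) holds exactly when $d>\sqrt{q^2+k^2}$. Letting $d$ decrease to this threshold proves the bound.

Every capital used in Theorem 2 satisfies (3), so it lies strictly above the threshold. For $q>0$, that capital is continuous in $\eta$ and tends to infinity as $\eta\to0$ and as $\eta\to\infty$. Its minimum is therefore attained, and it too lies strictly above the threshold. $\square$

The closed-form gradient bound of DeMarzo, Kremer, and Mansour (2016), as stated by Xue, Du, and Xu (2023), is the same expression with $2q^2$ in place of $q^2$. The former authors also solve for an optimal path-independent strategy, on which we do not claim to improve.

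## Extension to Asian Options

An average strike call pays $\max(S_N-\bar S_N,0)$, where $\bar S_N=\frac1{N+1}\sum_{i=0}^NS_i$. Let $C^E_{AS}$ be its price. Xue, Du, and Xu (2023, Theorem 6) bound it by $S_0(e^{q\sqrt{(\ln2)/2}}-1)$. Since $\frac12<\sqrt{(\ln2)/2}$, the next result implies theirs.

**Theorem 4.** *With $q$ as above, $C^E_{AS}\le S_0(e^{q/2}-1)$.*

*Proof.* Let Strategy I hold one share. Let Strategy II start with one share and exchange $\frac1{N+1}$ of a share for bonds at each date $0,\dots,N$, so that $V_{N,II}=\bar S_N$. Its holdings of both assets are nonnegative, so $\pi_{n,II}$ lies between $0$ and $\pi_{n,s}$. Hence $\delta_n^2\le\pi_{n,s}^2$, and $q^2(R)\le q^2$ on $\Phi_T$.

Any $G_0>S_0e^{q/2}$ gives $a_0=b_0>q/2$, so by Theorem 1 it covers $\max(S_N,\bar S_N)$. This is the payoff of the option plus Strategy II, which together cost $C^E_{AS}+S_0$. Now let $G_0$ decrease to $S_0e^{q/2}$. $\square$

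## The Regret of the $\eta$-Momentum Trading Strategy

Return to arbitrary reference strategies, fix $x_1,x_2,\eta>0$, and put

$$Y_n=\frac{x_1V_{n,I}}{V_{0,I}},\qquad Z_n=\frac{x_2V_{n,II}}{V_{0,II}},\qquad F_n=(Y_n^\eta+Z_n^\eta)^{1/\eta}.$$

The $\eta$-momentum strategy starts from $G_0=1$ and uses $w_n=(Y_{n-1}/F_{n-1})^\eta$. Theorem 1 of Xue, Du, and Xu (2023) is the following statement with the larger coefficient $\eta$ in place of $\max(\eta-1,0)$.

**Theorem 5.** *On every path, the $\eta$-momentum strategy satisfies*

$$\ln\max(Y_N,Z_N)-\ln G_N\le\frac{\ln(x_1^\eta+x_2^\eta)}{\eta}+\frac{\max(\eta-1,0)}{8}\,q^2(R).$$

*Proof.* Let $\sigma(u)=e^u/(1+e^u)$, and choose $u$ with $\sigma(u)=w_n$. Then $\ln(1-w_n+w_ne^s)=\int_0^s\sigma(u+t)\,dt$ for all real $s$. Cancelling the common factor $e^{\pi_{n,II}}$ from the growth of $F$ and of $G$, we obtain

$$\begin{aligned}\ln\frac{F_n}{F_{n-1}}-\ln\frac{G_n}{G_{n-1}}&=\frac1\eta\ln(1-w_n+w_ne^{\eta\delta_n})-\ln(1-w_n+w_ne^{\delta_n})\\&=\int_0^{\delta_n}\big[\sigma(u+\eta t)-\sigma(u+t)\big]\,dt .\end{aligned}$$

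Since $\sigma'=\sigma(1-\sigma)\in[0,\frac14]$, the integrand is $(\eta-1)t$ times a number in $[0,\frac14]$. For either sign of $\delta_n$, the integral is therefore at most $\max(\eta-1,0)\,\delta_n^2/8$. Sum over $n$ and use $F_N\ge\max(Y_N,Z_N)$. $\square$

This proof, unlike that of Theorem 2, is a shortening of the standard argument: $\sigma'\le\frac14$ is the estimate behind Hoeffding's lemma. It saves a step by comparing two power means directly, without passing through the geometric mean. Such comparisons are classical (Specht 1960), and measuring a power-weighted portfolio against $F_n$ is familiar from Fernholz (2002).

## Numerical Illustration

At the money, Corollary 3 reads $C^E\le S_0(e^{q/2}-1)$. To see how much room is left, consider the market whose first log return is $\pm q$ and whose later returns are zero. There the at-the-money call is replicated exactly at cost

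$$S_0\,\frac{(1-e^{-q})(e^q-1)}{e^q-e^{-q}}=S_0\tanh\frac q2 .$$

No valid at-the-money bound that depends only on $S_0$ and $q$ can be smaller. Among such bounds, ours is thus optimal to first order as $q\to0$. Table 1 evaluates the closed forms.

| $q$ | Gradient bound (DeMarzo et al. 2016) | Theorem 2, best $\eta$ | Corollary 3 | $S_0\tanh(q/2)$ |
|---|---|---|---|---|
| 0.15 | 11.19 | 9.23 | 7.79 | 7.49 |
| 0.30 | 23.63 | 19.32 | 16.18 | 14.89 |
| 0.45 | 37.46 | 30.33 | 25.23 | 22.13 |

Table 1: Three upper bounds and the two-path replication cost, for $S_0=K=100$.

## Conclusions

The robust call bound of Xue, Du, and Xu (2023) follows from a single invariant: four times the product of the hedger's two cushions exceeds the quadratic variation still to come. A difference of squares preserves the invariant, and a completed square establishes it at time $0$. The same invariant tightens both their European bound and their general average strike Asian bound. We have not determined the exact optimal robust price for general $q$ and $K$.

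## References

- Abernethy, J.; Bartlett, P. L.; Rakhlin, A.; and Tewari, A. 2008. Optimal strategies and minimax lower bounds for online convex games. In *Proceedings of the 21st Annual Conference on Learning Theory*.
- Black, F.; and Scholes, M. 1973. The pricing of options and corporate liabilities. *Journal of Political Economy*, 81(3): 637–654.
- Cesa-Bianchi, N.; and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.
- DeMarzo, P.; Kremer, I.; and Mansour, Y. 2006. Online trading algorithms and robust option pricing. In *Proceedings of the 38th Annual ACM Symposium on Theory of Computing*, 477–486.
- DeMarzo, P. M.; Kremer, I.; and Mansour, Y. 2016. Robust option pricing: Hannan and Blackwell meet Black and Scholes. *Journal of Economic Theory*, 163: 410–434.
- Fernholz, E. R. 2002. *Stochastic Portfolio Theory*. Springer.
- Hart, S.; and Mas-Colell, A. 2001. A general class of adaptive strategies. *Journal of Economic Theory*, 98(1): 26–54.
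- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301): 13–30.
- Koolen, W. M. 2013. The Pareto regret frontier. *Advances in Neural Information Processing Systems*, 26: 863–871.
- McMahan, H. B.; and Orabona, F. 2014. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. In *Proceedings of the 27th Conference on Learning Theory*. arXiv:1403.0628.
- Specht, W. 1960. Zur Theorie der elementaren Mittel. *Mathematische Zeitschrift*, 74: 91–98.
- Xue, S.; Du, Y.; and Xu, L. 2023. Tighter robust upper bounds for options via no-regret learning. In *Proceedings of the 37th AAAI Conference on Artificial Intelligence*.
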